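# The Finite-Sample Minimax Rate in the BTL Model Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $n$ weights in the Bradley-Terry-Luce model, when every edge of a fixed graph carries $k$ comparisons and no two weights differ by more than a factor $b$. For large $k$, the minimax error is known to be described by effective resistance. We show that for small $k$ it is not described by any efficiently computable property of the graph, unless P = NP. For every fixed $b>1$ and $k\ge1$, it is NP-hard to distinguish graphs whose minimax squared error is at least a constant from graphs where it is at most $n^{-c/k}$, with $c=c(b)>0$. This holds for the whole weight vector and for the ratio of two given weights, and it persists while $k$ is below a small multiple of $\log n$.

For a single ratio, this range of $k$ is sharp up to a constant depending on $b$: resistance gives the rate once $k\ge(1+b)\log n$. It also gives the rate for every $k$ if each one-sided series of comparisons is continued until the loser wins once.

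## 1. Introduction

Rankings of products, players and language models are commonly inferred from noisy pairwise comparisons. Usually only some pairs are compared, and each only a few times. One would like to look at the graph of compared pairs and tell how accurately the items can be rated.

A long line of work has searched for the graph parameter that answers this question, moving from degrees to spectral gaps to electrical resistances. The search has succeeded when each pair is compared many times. This paper shows that, unless P = NP, it cannot succeed when each pair is compared a bounded number of times.

### 1.1. Formal problem statement

Let $G$ be a connected simple graph on $n$ items with weights $w_i>0$, and put $\theta_i=\log w_i$. The endpoints of each edge $(i,j)$ are compared $k$ times. All comparisons are independent, and in the Bradley-Terry-Luce (BTL) model $i$ wins each with probability

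$$\frac{w_i}{w_i+w_j}=\sigma(\theta_i-\theta_j),\qquad \sigma(x)=\frac1{1+e^{-x}}.$$

We assume $\max_{i,j}w_i/w_j\le b$ for a fixed $b>1$. We consider two minimax risks, one for the whole vector and one for a given pair $s,t$:

$$\mathcal M(G,k)=\inf_{\hat W}\sup_w E\sin^2(\hat W,w),\qquad \mathcal M_{st}(G,k)=\inf_{\hat\tau}\sup_w E\big(\hat\tau-(\theta_s-\theta_t)\big)^2 .$$

The infima range over all estimators, with no limit on computation. We write $L$ for the Laplacian of $G$ and $\Omega_{st}$ for the effective resistance between $s$ and $t$.

### 1.2. Previous work

Negahban et al. (2017) bounded the error in terms of degrees and a spectral gap. Hajek et al. (2014) and Shah et al. (2016) gave upper and lower bounds in terms of Laplacian eigenvalues. Hendrickx et al. (2019) identified resistance as the relevant quantity for large $k$.

Our starting point is Hendrickx et al. (2020). They determined the local minimax sine error up to an absolute constant, as a normalized trace of the pseudoinverse of the Fisher information. For fixed $b$ it is of order $\operatorname{Tr}(L^\dagger)/(nk)$. Their theorem applies once $k$ exceeds an unspecified function of the graph and the weights.

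Finite-sample guarantees on general graphs have since been obtained by Li et al. (2022), Chen (2023), Han et al. (2026) and Yang & Ma (2026). We know of no bound that is matched by a lower bound on every graph at a fixed $k$.

The closest hardness result we know is due to Kandiros et al. (2026). They show that the minimax risk of a causal experiment on a network is NP-hard to approximate. Hardness is less expected in the BTL model. The likelihood is log-concave, the set of admissible $\theta$ is convex, and the Fisher information varies only by a constant factor over that set.

Our lower bound is an instance of the incidental parameter problem (Neyman & Scott, 1948). It uses the method of two nearly indistinguishable priors (Lepski et al., 1999). Aiyer & Shao (2026) use moment matching to show that comparisons must be repeated when preferences are heterogeneous. Our upper bound uses an identity for Gaussian noise that underlies the conditional scores of Stefanski & Carroll (1987) and the penalty method of Ceperley & Dewing (1999).

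### 1.3. Our contribution

**Theorem 1.** *Fix $b>1$. There are constants $\gamma,c,c_0>0$, depending only on $b$, with $e^{-c/c_0}\le\gamma^2$ and with the following property. Let $k=k(n)$ be a positive integer, computable in time polynomial in $n$, with $k(n)\le c_0\log n$ for all large $n$. Given a connected simple graph $G$ and two vertices $s,t$, it is NP-hard to distinguish between*

1. *$\mathcal M(G,k)\ge\gamma$ and $\mathcal M_{st}(G,k)\ge\gamma$;*
2. *$\mathcal M(G,k)\le n^{-c/k}$ and $\mathcal M_{st}(G,k)\le n^{-c/k}$.*

For any constant $k$, including $k=1$, it is therefore NP-hard to decide whether the weights can be learned at a polynomial rate or cannot be learned at all. Since $b$ may be arbitrarily close to $1$, this is so in every fixed neighborhood of the vector of equal weights.

The theorem has two immediate consequences, for either risk and for $k$ in the stated range.

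- Unless P = NP, no polynomial-time computable graph parameter is always within a factor $n^{c/(5k)}$ of the risk. This covers Laplacian eigenvalues, resistances and minimum cuts.
- Unless NP = coNP, no valid upper bound of the form $\min_y u(G,y)$ is always within this factor, where $y$ has polynomial size and $u$ is computable in polynomial time. Such a $y$ would certify the second case. This covers bounds that optimize over flows, spanning trees or partitions, even when the optimization itself is hard.

The next result is elementary, and we include it to mark the boundary of Theorem 1.

**Theorem 2.** *Fix $b>1$ and let $G$ be connected. Suppose that either*

*(a) $k\ge(1+b)\log n$; or*

*(b) $k\ge1$ is arbitrary, and on every edge where one item wins all $k$ comparisons, we continue until the other item wins once.*

*Then, with constants depending only on $b$,*

$$\mathcal M_{st}=\Theta\!\left(\min\left\{1,\frac{\Omega_{st}}k\right\}\right),\qquad \mathcal M=O\!\left(\frac{\operatorname{Tr}(L^\dagger)}{nk}\right).$$

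*In case (b), the expected number of additional comparisons on each edge is at most $2(1+b)e^{-k/(1+b)}$.*

Thus the problem of approximating $\mathcal M_{st}$ within a large constant changes from NP-hard to easy at $k=\Theta(\log n)$. The hardness also depends on the number of comparisons being fixed in advance.

## 2. Our approach

Suppose two items are joined by many disjoint routes. Each route consists of a few single edges, which we call bridges, and of long, densely connected pieces, which we call cables. The cables of a route give an almost Gaussian measurement of a difference of log-weights, with some variance $V$.

Resistance suggests that such a route supplies information of order $1/V$. But a bridge has no unbiased estimator of its log-odds, and the bias does not average out over routes. When $V$ is large relative to the number of bridges, we show that the information usable without bias is about $e^{-V/8}$. Our upper and lower bounds agree on the constant $1/8$.

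The variance $V$ depends on the weights inside the cables, because an edge with log-odds $x$ has conductance $\sigma'(x)$. We design the cables so that maximizing $V$ amounts to solving MAX-CUT. By the PCP theorem, the maximum is hard to approximate within some constant factor.

A constant factor in $V$ would be invisible in a bound based on resistance. Here it appears in an exponent, and for $V$ of order $\log n$ it becomes a polynomial factor. We choose the number of parallel routes between the two resulting thresholds. Finally, we repeat the construction in series, so that a small undetectable change adds up to a constant.

## 3. Conclusions

Unless P = NP, the large-sample description of the BTL minimax rate has no efficiently computable extension to a bounded number of comparisons per edge. Finite-sample bounds that are both tight and efficiently computable must restrict the graph, increase $k$, or change the sampling rule.

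Theorem 1 concerns computing the rate. It does not say that estimation itself is hard, and the estimator in its proof runs in polynomial time. It also leaves open whether the smallest $k$ needed for a given accuracy can be approximated within a constant factor. Lastly, our graphs contain large cliques, and we do not know whether the theorem holds for bounded degrees.

## 4. Proof of Theorem 1

We first encode MAX-CUT in the conductance of a small network and use that network to build $G$. We then prove a lower bound on the risk for yes-instances and an upper bound for no-instances.

### 4.1. Notation

Put $B=\frac12\log b$. Since only differences matter, we may take $\theta\in[-B,B]^n$. We will often use

$$\sigma'(x+y)\le e^{|y|}\sigma'(x). \tag{1}$$

For a loopless multigraph $F$, let $\operatorname{uncut}(F)$ be the least number of edges left uncut by a bipartition of its vertices. We reduce from the following consequence of the PCP theorem.

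**Proposition 3** (Papadimitriou & Yannakakis, 1991; Arora et al., 1998; Håstad, 2001). *There are constants $0\le\eta<\eta'\le1$ such that, given a loopless multigraph $F$ with $m$ edges, it is NP-hard to distinguish $\operatorname{uncut}(F)\le\eta m$ (a yes-instance) from $\operatorname{uncut}(F)\ge\eta' m$ (a no-instance).*

We discard isolated vertices of $F$. By taking disjoint copies, we may assume that $m$ is as large as needed.

We will fix constants in this order: first $K,\rho_0,\epsilon,\beta$, then $r$, then $C_1$, then $C_2$, and finally $c_0$. The letter $C$ denotes a constant that may depend on $b$ and on $K,\rho_0,\epsilon,\beta,r$, but never on $F$, $k$ or the parameter $\ell$ below.

### 4.2. From cuts to conductances

We build a simple graph $\Gamma$ with vertex colors $0,1,2$. The vertices of $F$ get color $0$. Each edge $xy$ of $F$ is replaced by a path $x,u,u',y$, where $u$ has color $1$ and $u'$ has color $2$. We call the edges of these paths *core edges*.

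For each core edge, and each of its endpoints, we attach $K$ new leaves to that endpoint and give them the color of the other endpoint. The *type* of an edge is the pair of colors of its ends. Each of the types $01,12,02$ then has $(2K+1)m$ edges.

Given values $\theta$ on $\Gamma$, let $g_{ij}$ be the sum of $\sigma'(\theta_u-\theta_v)$ over the edges $uv$ of type $ij$. Put $\lambda_{02}=1$ and $\lambda_{01}=\lambda_{12}=1/4$, and define

$$\mathcal D(\theta)=\sum_{ij}\lambda_{ij}g_{ij},\qquad \mathcal E(\theta)=\frac49\sum_{ij}\frac{\lambda_{ij}}{g_{ij}} .$$

To interpret these, contract each color to a point. Then $\mathcal D$ is the energy of the potential $(1,\frac12,0)$. Likewise, $\mathcal E$ is the energy of the flow from color $0$ to color $2$ that sends $2/3$ directly and $1/3$ through color $1$.

**Lemma 4.** *There are constants $K\in\mathbb N$, a rational $\rho_0>0$, and $\epsilon,\beta\in(0,1/20)$ with $3\beta<B$, such that the following holds with $\rho=\rho_0/m$.*

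*(i) For a yes-instance, some $\theta$ with entries in $[-B+3\beta,B-3\beta]$ has $\mathcal D(\theta)\le(1-10\epsilon)/\rho$.*

*(ii) For a no-instance, every $\theta$ with entries in $[-B-\beta,B+\beta]$ has $\mathcal E(\theta)\le\rho$.*

*Proof.* We first minimize $\mathcal D$ over vectors with entries in $[-B,B]$. A leaf attached to $u$ is best placed at the end of the interval farthest from $\theta_u$. Its edge then has conductance $\sigma'(B+|\theta_u|)$.

Let $s_0=\min_{[B,2B]}|\sigma''|>0$. Suppose we move a non-leaf vertex a distance $x$ to the nearest end of the interval. Each core edge at that vertex gains at most $x/4$ in conductance. The $K$ associated leaf edges have the same type and lose at least $Ks_0x$ in total. So for $K\ge1/(4s_0)$, the minimum is attained with all entries in $\{-B,B\}$.

A path of length three can be cut completely if its ends differ. Otherwise it has an uncut edge, and we can arrange for a single one, of type $01$. Hence

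$$\min\mathcal D=\tfrac32g_*+\kappa\operatorname{uncut}(F),\qquad g_*=(2K+1)m\,\sigma'(2B),\qquad\kappa=\tfrac14\left(\tfrac14-\sigma'(2B)\right).$$

The ratio $\alpha=m/g_*$ does not depend on $m$, and tends to zero as $K$ grows. For a yes-instance,

$$\min\mathcal D\le\bar{\mathcal D}:=\tfrac32g_*\left(1+\tfrac23\kappa\alpha\eta\right).$$

For a no-instance and any $\theta$ with entries in $[-B,B]$, write $g_{ij}=g_*+x_{ij}$. Then $x_{ij}\ge0$ and $\sum\lambda_{ij}x_{ij}\ge\kappa\eta'm$. Scaling the $x_{ij}$ down only increases $\mathcal E$, so we may assume equality. Then $x_{ij}\le m/4$, because $\kappa\le1/16$. The inequality $1/(g_*+x)\le1/g_*-x/g_*^2+x^2/g_*^3$ now gives

$$\mathcal E\le\bar{\mathcal E}:=\frac2{3g_*}\left(1-\tfrac23\kappa\alpha\eta'(1-\alpha/4)\right).$$

Fix $K$ large enough that also $\eta'(1-\alpha/4)>\eta$. Then $\bar{\mathcal D}\bar{\mathcal E}$ is a constant less than $1$, and $m\bar{\mathcal E}$ is a constant. We can therefore choose $\rho_0,\epsilon,\beta$ with $e^{2\beta}\bar{\mathcal E}\le\rho$ and $e^{6\beta}\bar{\mathcal D}\le(1-10\epsilon)/\rho$.

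By Eq. (1), moving every entry by at most $x$ changes each conductance by a factor at most $e^{2x}$. This proves both claims. ∎

### 4.3. The comparison graph

Let $n=m^{16}$ and $k=k(n)$. Fix an integer $r\ge8/\epsilon$ such that $r/\rho_0$ is an integer. Two further lower bounds on $r$ appear in Lemmas 11 and 12. Set

$$h=\frac{rk}{\rho},\qquad \ell=\left\lfloor\frac{\lfloor\log_2m\rfloor}{C_2k}\right\rfloor,\qquad N=2^{C_1k\ell},\qquad d=Nd_0^{\,\ell},\qquad d_0=\left\lceil e^{(1+2\epsilon)r/8}\right\rceil .$$

The integer $C_1$ comes from Lemma 8. The integer $C_2$ is large enough that $d\le m^{1/10}$. By taking $c_0$ small, we may assume that $\ell$ exceeds any given constant. Note that

$$e^{(1+2\epsilon)r/8}\le d_0\le e^{(1+3\epsilon)r/8},\qquad e^{\epsilon r/8}\ge e. \tag{2}$$

The vertices of $G$ are divided into *groups*. The edges between different groups form the *skeleton*, which is built as follows.

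- A **cable** has groups numbered $0,\dots,2h$, and contains $h$ disjoint copies of $\Gamma$, called *stages*. The vertices of colors $0,1,2$ in stage $j$ are placed in groups $2j-2,\,2j-1,\,2j$.
- A **strand** from a group $P$ to a group $P'$ contains $\ell$ cables. A single edge with new endpoints, called a *bridge*, joins $P$ to the first group of cable $1$. For $j\ge2$, another bridge joins the last group of cable $j-1$ to the first group of cable $j$. The last group of cable $\ell$ is $P'$.
- There are $N+1$ groups $P_0,\dots,P_N$, called **hubs**. Consecutive hubs are joined by $d$ strands. Different strands share no vertices, and share no groups other than hubs.

For large $m$ there are at most $m^2$ groups, and the skeleton has at most $m^3$ vertices and edges.

We now enlarge every group other than $P_0$ and $P_N$ to size $m^{12}$, by adding new vertices. We enlarge $P_0$ and $P_N$ as equally as possible until the total is $n$. Finally, we make every group a clique.

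In each group we choose a *root* that is not on the skeleton. The vertices $s$ and $t$ are the roots of $P_0$ and $P_N$. The graph $G$ is simple, connected and constructible in polynomial time. At most $n/m^2$ of its vertices lie outside $P_0\cup P_N$.

### 4.4. The lower bound for yes-instances

Let $\theta^0$ equal the vector of Lemma 4(i) on every copy of $\Gamma$, and zero elsewhere. Every vector in this subsection is obtained from $\theta^0$ by adding a constant, called a *shift*, to each group. The comparisons inside cliques have the same law under all these vectors, so we ignore them.

Give hub $P_i$ the shift $-i\tau$. For a strand from $P_i$ to $P_{i+1}$, choose

$$u=(a_1,\dots,a_{\ell-1},z)\in[-\beta,\beta]^\ell,\qquad a_0=a_\ell=0 .$$

Give the first and last groups of its $j$th cable the shifts

$$-\left(i+\tfrac{j-1}\ell\right)\tau-a_j+z\qquad\text{and}\qquad-\left(i+\tfrac j\ell\right)\tau-a_j ,$$

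and interpolate linearly along the cable. The shift then drops by $z+\tau/\ell$ across each cable, and by $a_j-a_{j-1}-z$ across bridge $j$. If $0\le\tau\le\beta/N$, all shifts are at most $3\beta$ in size, so $\theta\in[-B,B]^n$.

Let $\mathbb P_{\tau,u}$ be the law of the comparisons on one strand. Expectations and the norm $\|\cdot\|_2$ in this subsection refer to $\mathbb P_{0,0}$.

Let $X_1,\dots,X_\ell$ count the wins of the upstream endpoints on the bridges, and let $X_e$ do the same on a cable edge $e$. Put $y_e=1/h$ if $e$ has type $02$, and $y_e=1/(2h)$ otherwise. Define

$$Y=\frac1\ell\sum_ey_e(X_e-EX_e),\qquad T=\Big(X_1-X_2,\ \dots,\ X_{\ell-1}-X_\ell,\ \ \ell Y-\sum_{j=1}^\ell X_j\Big).$$

Multiplying the binomial likelihoods gives

$$\frac{d\mathbb P_{\tau,u}}{d\mathbb P_{0,0}}\ \propto\ \exp\big(\tau Y+\langle u,T\rangle\big). \tag{3}$$

The key observation is that $T$ determines $Y$ modulo $1$:

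$$Y=X_\ell+\frac1\ell\Big(T_\ell+\sum_{j<\ell}jT_j\Big). \tag{4}$$

Since $|Y|$ is rarely as large as $1/2$, the statistic $Y$ is nearly a function of $T$. We will use this to imitate a change of $\tau$ by a random change of $u$.

**Lemma 5.** *We have*

$$E\left[(|Y|+\tfrac12)^2\,\mathbf 1\{|Y|\ge\tfrac12-\epsilon\}\right]\le2e^{-(1+4\epsilon)\ell r/8}.$$

*Moreover, for each constant $A$ and all large $m$, we have $Ee^{A(|Y|+\|T\|_1)}\le e^{C_Ak\ell}$.*

*Proof.* By Lemma 4(i),

$$\operatorname{var}Y=\frac{k\mathcal D}{\ell h}\le\frac{1-10\epsilon}{\ell r}.$$

By Eq. (1), a centered Bernoulli variable with variance $v$ has log moment generating function at most $\frac12x^2ve^{|x|}$ at $x$. Therefore, for $\lambda>0$,

$$Ee^{\lambda|Y|}\le2\exp\left(\frac{(1-10\epsilon)\lambda^2}{2\ell r}\,e^{\lambda/(\ell h)}\right). \tag{5}$$

Take $\lambda=\ell r/2\ge2$. On the event in the lemma, $(|Y|+\frac12)^2\le e^{\lambda(|Y|-1/2+\epsilon)}$. For large $m$ we have $(1-10\epsilon)e^{r/(2h)}\le1-8\epsilon$. So the expectation is at most

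$$2\exp\left(\frac{\ell r}8\big[(1-8\epsilon)-(2-4\epsilon)\big]\right),$$

which is the first claim. The second follows from $\|T\|_1\le2k\ell+\ell|Y|$ and Eq. (5) with $\lambda=2A\ell$. ∎

A periodic function of $Y$ is a combination of imaginary exponentials of $T$, whereas Eq. (3) supplies only real ones. The next lemma converts the first kind into the second.

**Lemma 6.** *For $A\ge1$ and an integer $J\ge1$, there are complex numbers $\zeta_0,\dots,\zeta_J$ with $\sum_j|\zeta_j|\le(4eA/\beta)^J$ such that, for all real $x$,*

$$\Big|e^{\mathrm iAx}-\sum_{j=0}^J\zeta_je^{\beta jx/J}\Big|\le2^{-J}e^{5A|x|}.$$

*Proof.* Interpolate the function $\omega\mapsto e^{\omega x}$ at the nodes $\beta j/J$, and evaluate the interpolant at $\mathrm iA$. This point is within $2A$ of every node, so the Lagrange coefficients satisfy

$$|\zeta_j|\le\frac{(2AJ/\beta)^J}{j!\,(J-j)!}.$$

Their sum is at most $(4AJ/\beta)^J/J!\le(4eA/\beta)^J$. By the Hermite-Genocchi formula, the error is at most $(2A|x|)^{J+1}e^{|x|}/(J+1)!$. Finally, use $y^{J+1}/(J+1)!\le2^{-J}e^{2y}$ with $y=2A|x|$. ∎

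For a finitely supported signed measure $\nu$, write $\hat\nu=\int e^{\langle u,T\rangle}\,d\nu(u)$.

**Lemma 7.** *There is a finitely supported signed measure $\nu$ on $[-\beta,\beta]^\ell$, of total variation at most $e^{Ck\ell}$, such that*

$$\|\hat\nu-Y\|_2^2\le Ce^{-(1+4\epsilon)\ell r/8}.$$

*Proof.* Consider the $1$-periodic function equal to $y$ on $[-\frac12,\frac12)$. Let $\varphi$ be its convolution with the probability density proportional to $\cos^{2D}(\pi y)$ on the circle. Then $\varphi$ is a trigonometric polynomial of degree $D$. Both $\varphi$ and its coefficients are bounded by $1/2$.

The kernel is even, and its normalizing constant is $\binom{2D}{D}4^{-D}\ge1/(2D+1)$. Therefore

$$|\varphi(y)-y|\le(2D+1)\cos^{2D}(\pi\epsilon)\qquad\text{for }|y|\le\tfrac12-\epsilon .$$

Take $D$ to be a large constant integer times $\ell$, so that the right-hand side is at most $e^{-\ell r}$. Lemma 5 gives

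$$\|\varphi(Y)-Y\|_2^2\le e^{-2\ell r}+2e^{-(1+4\epsilon)\ell r/8}. \tag{6}$$

Now let $A=2\pi D/\ell$, which is a constant, and fix an integer $p$ with $|p|\le D$. Substitute Eq. (4) into $e^{2\pi\mathrm ipY}$. The variables $X_\ell,T_1,\dots,T_{\ell-1}$ are integers, so their coefficients can be reduced modulo $2\pi$. The coefficient of $T_\ell$ is at most $A$ in size. Hence

$$e^{2\pi\mathrm ipY}=e^{\mathrm iA\langle v_p,T\rangle}\qquad\text{for some }v_p\in[-1,1]^\ell .$$

Apply Lemma 6 with $x=\langle v_p,T\rangle$ to each term of $\varphi(Y)$, and take real parts. We obtain a signed measure $\nu$ on the points $(\beta j/J)v_p$. Its total variation is at most $(2D+1)(4eA/\beta)^J$, and

$$|\hat\nu-\varphi(Y)|\le(2D+1)\,2^{-J}e^{5A\|T\|_1}.$$

By Lemma 5, the right-hand side has norm at most $2^{-J}e^{Ck\ell}$. This is below $e^{-\ell r}$ when $J$ is a large constant times $k\ell$. Combining with Eq. (6) completes the proof. ∎

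Write $\operatorname{Hel}(Q,Q')$ for the $L^2$ distance between the square roots of the densities of $Q$ and $Q'$. It bounds the total variation distance, and its square is subadditive over products.

**Lemma 8.** *There is a constant integer $C_1$ with the following property. For $0<\delta\le2^{-C_1k\ell}$, there are a mixture $Q_0$ of the laws $\mathbb P_{0,u}$ and a mixture $Q_1$ of the laws $\mathbb P_{\delta,u}$, both over $u\in[-\beta,\beta]^\ell$, such that*

$$\operatorname{Hel}^2(Q_0,Q_1)\le C\delta^2e^{-(1+4\epsilon)\ell r/8}.$$

*Proof.* Split $\nu=\nu_+-\nu_-$ into its positive and negative parts, and set

$$f_0=1+\delta\hat\nu_+,\qquad f_1=e^{\delta Y}(1+\delta\hat\nu_-).$$

Let $Q_i$ have density proportional to $f_i$ with respect to $\mathbb P_{0,0}$. By Eq. (3), these are mixtures of the required form. Since $f_0\ge1$,

$$\operatorname{Hel}(Q_0,Q_1)\le\frac{2\|\sqrt{f_0}-\sqrt{f_1}\|_2}{\|\sqrt{f_0}\|_2}\le2\|f_0-f_1\|_2 .$$

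We have

$$f_0-f_1=\delta(\hat\nu-Y)-(e^{\delta Y}-1-\delta Y)-\delta(e^{\delta Y}-1)\hat\nu_- .$$

The last two terms together are at most $\delta^2e^{|Y|}(1+\hat\nu_-)$ in size. By Lemmas 5 and 7, this has norm at most $\delta^2e^{Ck\ell}$, which is below $\delta e^{-\ell r}$ for large $C_1$. Lemma 7 bounds the first term. ∎

**Lemma 9.** *For a yes-instance, both $\mathcal M(G,k)$ and $\mathcal M_{st}(G,k)$ are at least a constant $\gamma=\gamma(b)>0$.*

*Proof.* Let $\delta=\beta/N$. Define two priors on $\theta$ by taking $\tau=0$ or $\tau=\delta$, and drawing $u$ independently on each strand from the corresponding mixing distribution of Lemma 8. There are $Nd$ strands. By Eq. (2), the squared Hellinger distance between the two laws of the data is at most

$$Nd\cdot CN^{-2}e^{-(1+4\epsilon)\ell r/8}=Cd_0^{\,\ell}e^{-(1+4\epsilon)\ell r/8}\le Ce^{-\ell}.$$

For large $\ell$, the total variation distance is thus at most $1/2$.

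The difference $\theta_s-\theta_t$ equals $0$ under the first prior and $\beta$ under the second. Le Cam's two-point argument gives the bound on $\mathcal M_{st}$.

Under the first prior, $w$ agrees with the all-ones vector outside $O(n/m^2)$ coordinates. Under the second, it agrees outside $O(n/m^2)$ coordinates with the vector equal to $e^{-\beta}$ on $P_N$ and to $1$ elsewhere. All entries are bounded above and below, so in each case $w$ is within an angle $O(1/m)$ of the stated vector. These two fixed vectors form an angle bounded away from zero. The same argument therefore bounds $\mathcal M$. ∎

### 4.5. The upper bound for no-instances

We now need an estimator that works for every admissible $\theta$. The *level* of a group is the value of $\theta$ at its root. The *offset* of a vertex is its value minus the level of its group. We first show that offsets can be treated as known.

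**Lemma 10.** *The comparisons inside cliques give estimates of all offsets that are simultaneously accurate to $m^{-5}$, with probability at least $1-1/m$. On this event, let $\theta'$ have the true levels and the estimated offsets. Then $\theta'$ has entries in $[-B-\beta,B+\beta]$, and the laws of the skeleton data under $\theta$ and $\theta'$ are within $1/m$ in total variation.*

*Proof.* Let $v$ be a non-root vertex in a group with root $o$, and use only the first comparison on each edge. Count the other vertices $x$ of the group for which $v$ beats $x$ and $x$ beats $o$. Count also those for which $o$ beats $x$ and $x$ beats $v$.

For every $x$, the probabilities of these two events have ratio $w_v/w_o$, and both are at least $(1+b)^{-2}$. By Hoeffding's inequality, the logarithm of the ratio of the counts is within $m^{-5}$ of $\theta_v-\theta_o$, except with probability $Ce^{-m^2/C}$. A union bound gives the first claim.

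The skeleton carries at most $km^3$ comparisons. Each changes its probability by at most $m^{-5}$ when $\theta$ is replaced by $\theta'$. ∎

The skeleton data are independent of the clique data, and our losses will be bounded. So, at an additive cost $O(1/m)$, we may assume that the offsets are known and that $\theta$ has entries in $[-B-\beta,B+\beta]$. We do so in the next two lemmas.

**Lemma 11.** *Fix a strand, and let $z$ be the sum of the drops in level across its cables. There are statistics $Z,\hat V$ of its cable data, a number $V\in[\ell,\ell r]$, and a coupling with $Z^*\sim N(z,V)$, such that*

$$E|Z-Z^*|+E|\hat V-V|\le C\ell/\sqrt m .$$

*Proof.* Consider the edges of one type $ij$ in one stage. They carry $M=(2K+1)km$ comparisons. The success probabilities are $\sigma(\Delta+o_l)$, where the $o_l$ are known and bounded, and $\Delta\in[-2B,2B]$ is a difference of levels.

Put $\psi(x)=M^{-1}\sum_l\sigma(x+o_l)$, so that $M\psi'(\Delta)=kg_{ij}$. On $I=[-2B-1,2B+1]$, the function $\psi'$ is bounded below and the first three derivatives of $\psi$ are bounded.

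Let $\bar X$ be the fraction of successes, and $\xi=\bar X-\psi(\Delta)$. Then $E\xi^2=\psi'(\Delta)/M$, and $E|\xi|^p\le CM^{-p/2}$ for $p\le6$. Let $\hat\Delta\in I$ minimize $|\psi(\hat\Delta)-\bar X|$. Taylor's theorem gives

$$\hat\Delta=\Delta+\frac{\xi}{\psi'(\Delta)}-\frac{\psi''(\Delta)}{2\psi'(\Delta)^3}\,\xi^2+O(|\xi|^3).$$

This also holds when $\bar X\notin\psi(I)$, since $|\xi|$ is then bounded below. Consequently, the usual first-order bias correction satisfies

$$\tilde\Delta:=\hat\Delta+\frac{\psi''(\hat\Delta)}{2M\psi'(\hat\Delta)^2}=\Delta+\frac{\xi}{\psi'(\Delta)}+R,\qquad|ER|\le CM^{-3/2},\quad ER^2\le CM^{-2}.$$

Let $Z$ be the sum, over all stages of the strand, of

$$\tfrac23\tilde\Delta_{02}+\tfrac13\big(\tilde\Delta_{01}+\tilde\Delta_{12}\big).$$

There are $3\ell h\le C\ell M$ independent terms. Their remainders $R$ therefore contribute at most $C\ell/\sqrt M$ in $L^1$. The rest of $Z-z$ is a sum of independent centered variables, each bounded by $C/M$. Its variance is

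$$V=\frac1k\sum_{\text{stages}}\mathcal E .$$

Lemma 4(ii) gives $V\le\ell h\rho/k=\ell r$. Since $g_{ij}\le(2K+1)m/4$, we also have $V\ge\ell$, provided that $r\ge(2K+1)\rho_0$.

A sum of independent centered variables $\xi_l$ with total variance $V$ is within $C\sum E|\xi_l|^3/V$ of $N(0,V)$ in the Wasserstein-1 distance (Chen et al., 2011, Chapter 3). Here that bound is at most $C/M$, which gives the coupling.

Finally, define $\hat V$ by replacing each $kg_{ij}$ in $V$ with $M\psi'(\hat\Delta)$. Each term changes by $O(M^{-3/2})$ in $L^1$, so $E|\hat V-V|\le C\ell/\sqrt M$. ∎

The next lemma passes across the bridges with negligible bias. Its exponent matches the one in Lemma 8. Put

$$p_*=e^{-(1+\epsilon)\ell r/8}.$$

**Lemma 12.** *Fix a strand, and let $\tau$ be the drop in level between its hubs. There are statistics $A^\pm\in[0,1]$ of its data, and numbers $\alpha^\pm\ge p_*$, such that*

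$$\alpha^+=e^\tau\alpha^-,\qquad|EA^\pm-\alpha^\pm|\le C\ell/\sqrt m .$$

*Proof.* Let $\Delta_1,\dots,\Delta_\ell$ be the log-odds on the bridges, in favor of the upstream ends. Let $S^+$ be the event that the first comparison on every bridge is won upstream, and $S^-$ the event that all are won downstream. Then

$$\mathbb P(S^+)=e^{\sum_j\Delta_j}\,\mathbb P(S^-),\qquad\mathbb P(S^\pm)\ge(1+e^{2B+2})^{-\ell}.$$

Let $o$ be the sum, over the bridges, of the upstream offset minus the downstream offset. This number is known. The quantity $\mu=z-o$ satisfies $\mu=\tau-\sum_j\Delta_j$, so $|\mu|\le(2B+2)(\ell+1)$. Define

$$A^\pm=\mathbf 1_{S^\pm}\,\sigma\big(\pm(Z-o)-\hat V/2\big),\qquad\alpha^\pm=\mathbb P(S^\pm)\,E\,\sigma\big(\pm(Z^*-o)-V/2\big).$$

The bridges are independent of the cables, and $\sigma$ is Lipschitz. So Lemma 11 bounds $|EA^\pm-\alpha^\pm|$.

Let $\phi$ be the density of $N(\mu,V)$. For every $x$,

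$$\phi(x+V/2)\,\sigma(x)=e^\mu\,\phi(x-V/2)\,\sigma(-x).$$

Integrating in $x$ shows that the two Gaussian expectations have ratio $e^\mu$. Hence $\alpha^+=e^\tau\alpha^-$.

Restricting each integral to a unit interval on which $\sigma\ge1/2$, we see that both expectations are at least

$$\frac1{2\sqrt{2\pi V}}\exp\left(-\frac{(V/2+1+|\mu|)^2}{2V}\right).$$

Since $\ell\le V\le\ell r$, it follows that

$$\alpha^\pm\ge\exp\big(-\ell(r/8+\log r+C')\big),$$

where $C'$ depends only on $b$, and not on $r$. We take $r$ large enough that $\log r+C'\le\epsilon r/8$. ∎

**Lemma 13.** *For a no-instance, both $\mathcal M(G,k)$ and $\mathcal M_{st}(G,k)$ are at most $Ce^{-\ell}$.*

*Proof.* Let $A_i^\pm$ and $\alpha_i^\pm$ be the sums of $A^\pm$ and $\alpha^\pm$ over the $d$ strands from $P_{i-1}$ to $P_i$. By Lemma 12,

$$\sum_{i=1}^N\log(\alpha_i^+/\alpha_i^-)=\theta_s-\theta_t .$$

By Eq. (2), we have $N/(dp_*)\le e^{-\ell}$. Since $d\le m^{1/10}$, it follows for large $m$ that

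$$\left|\frac{EA_i^\pm}{\alpha_i^\pm}-1\right|\le\frac{C\ell}{\sqrt m\,p_*}\le\frac{e^{-\ell}}N .$$

Each $A_i^\pm$ is a sum of independent variables in $[0,1]$, so

$$\frac{\operatorname{var}A_i^\pm}{(EA_i^\pm)^2}\le\frac1{EA_i^\pm}\le\frac{2e^{-\ell}}N .$$

By independence over $i$, each product $\Pi^\pm=\prod_i(A_i^\pm/EA_i^\pm)$ has mean $1$ and variance at most $Ce^{-\ell}$.

Let $\hat\tau$ be $\sum_i\log(A_i^+/A_i^-)$ clipped to $[-2B,2B]$, or zero if the sum is undefined. Before clipping, its error is $\log\Pi^+-\log\Pi^-+O(e^{-\ell})$. Since $\min\{1,\log^2x\}\le4(x-1)^2$ for $x\ge0$, its mean squared error is at most $Ce^{-\ell}$. Lemma 10 adds $O(1/m)$, and $1/m\le e^{-\ell}$. This bounds $\mathcal M_{st}$.

For the whole vector, normalize $\theta_s=0$. Estimate $\theta_v$ by its estimated offset on $P_0$, by its estimated offset minus $\hat\tau$ on $P_N$, and by zero elsewhere. Clip these estimates to $[-2B,2B]$ and set $\hat W=e^{\hat\theta}$. Then

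$$\sin^2(\hat W,w)\le\frac{\|\hat W-w\|_2^2}{\|w\|_2^2}\le\frac Cn\sum_v(\hat\theta_v-\theta_v)^2. \tag{7}$$

Only a fraction $m^{-2}$ of the vertices lies outside $P_0\cup P_N$. So the right-hand side has expectation at most $Ce^{-\ell}$. ∎

### 4.6. Combining the bounds

*Proof of Theorem 1.* The map from $F$ to $(G,s,t)$ takes polynomial time. For a yes-instance, Lemma 9 gives the first case of the theorem.

For a no-instance and large $\ell$, Lemma 13 bounds both risks by $e^{-\ell/2}$. Since $\ell\ge(\log_2m)/(4C_2k)$ and $n=m^{16}$, this is at most $n^{-c/k}$ with $c=1/(128C_2)$.

Finally, choose $c_0$ small enough that $\ell$ is as large as these steps require and that $e^{-c/c_0}\le\gamma^2$. Proposition 3 completes the proof. ∎

## 5. Proof of Theorem 2

We apply least squares to edge estimates that have little or no bias. The use of harmonic numbers $H_j=\sum_{i\le j}1/i$ to estimate a logarithm is familiar from inverse binomial sampling; see van Opheusden et al. (2020). In this section, $C$ depends only on $b$.

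Consider an edge $(i,j)$. Put $p=\sigma(\theta_i-\theta_j)$ and $q=1-p$, so that $p,q\ge1/(1+b)$. Let $X$ be the number of wins of $i$ in the first $k$ comparisons.

Let $S$ be the length of the initial winning streak. Let $\varsigma=1$ if that streak belongs to $i$, and $\varsigma=-1$ otherwise. Define

$$D=H_X-H_{k-X},\qquad D'=D+\varsigma\sum_{k<l\le S}\frac1l .$$

The statistic $D'$ is observable in case (b).

**Lemma 14.** *Both $D$ and $D'$ have variance at most $C/k$. Moreover,*

$$ED'=\theta_i-\theta_j,\qquad|ED-(\theta_i-\theta_j)|\le\frac{1+b}k\,e^{-k/(1+b)} .$$

*Proof.* From $H_l=\int_0^1(1-x^l)/(1-x)\,dx$ we obtain

$$EH_X=\int_q^1\frac{1-x^k}{1-x}\,dx=H_k-\sum_{l\le k}\frac{q^l}l .$$

Thus $ED=\sum_{l\le k}(p^l-q^l)/l$. The full series sums to $\log(p/q)=\theta_i-\theta_j$, and bounding its tail gives the bias bound. Since $E[\varsigma\mathbf 1\{S\ge l\}]=p^l-q^l$, the correction in $D'$ supplies exactly that tail.

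Let $X'$ be binomial with parameters $k-1$ and $p$. The Efron-Stein inequality gives

$$\operatorname{var}H_X\le kpq\,E\frac2{(X'+1)(X'+2)}\le\frac{2q}{kp},$$

and symmetrically for $H_{k-X}$. The correction in $D'$ is at most $(S-k)_+/k$ in size, so its second moment is at most $C/k^2$. ∎

*Proof of Theorem 2.* Let $\hat\theta$ be the least squares fit of the differences $\theta_i-\theta_j$ to the statistics $D$ in case (a), or $D'$ in case (b), normalized to sum to zero. Then $\hat\theta_s-\hat\theta_t$ is the sum of the edge statistics weighted by the unit electrical current $f$ from $s$ to $t$. This current satisfies

$$\|f\|_2^2=\Omega_{st},\qquad\|f\|_1\le n\sqrt{\Omega_{st}} .$$

By Lemma 14, the variance is at most $C\Omega_{st}/k$. The bias is zero in case (b). In case (a) we have $ne^{-k/(1+b)}\le1$, so the squared bias is at most $C\Omega_{st}/k^2$. Clipping to $[-\log b,\log b]$ gives the upper bound on $\mathcal M_{st}$.

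Now normalize $\theta$ to sum to zero. Summing the unclipped bounds over all pairs, and using $\sum_{s<t}\Omega_{st}=n\operatorname{Tr}(L^\dagger)$, gives

$$E\|\hat\theta-\theta\|_2^2\le C\operatorname{Tr}(L^\dagger)/k .$$

Clipping each coordinate to $[-\log b,\log b]$ and applying Eq. (7) gives the bound on $\mathcal M$.

In case (b), the expected number of additional comparisons on an edge is $p^k/q+q^k/p$. This is at most $2(1+b)e^{-k/(1+b)}$.

For the lower bound, let $v\in[0,1]^n$ be the electrical potential with $v_s=1$ and $v_t=0$. Its energy is $1/\Omega_{st}$. Compare $\theta=0$ with $\theta=xv$, where $x^2=\min\{\log^2b,\ \Omega_{st}/k\}$.

Under $\theta=0$, each edge carries at most $3k$ comparisons in expectation, in either case. By Wald's identity, the Kullback-Leibler divergence is at most

$$3k\sum_{(i,j)}\log\cosh\frac{x(v_i-v_j)}2\le\frac{3kx^2}{8\,\Omega_{st}}\le\frac38,$$

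where the sum is over the edges of $G$. Le Cam's two-point argument shows that $\mathcal M_{st}$ is at least an absolute constant times $x^2$. ∎
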